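# A short proof of efficient set convergence in infinite dimensional mathematical programming

Claude

*Autonomous unpublished manuscript*

We consider a feasible, separable, lower staircase program with compact decision sets, continuous data and uniformly summable costs. Schochetman and Smith proved that its finite horizon efficient sets converge to its optimal set, provided the terminal state sets contain the optimal states and are reachable from all feasible states. They also proved that the efficient solutions nearest a given point converge, provided that point has a unique nearest optimal solution. We give a short, self-contained proof of both assertions. A single cost comparison traps the efficient sets between the optimal set and compact level sets which shrink to it. Reachability is needed only from the states of one optimal solution.

*Key words:* Efficient set, reachability, solution set convergence, tie-breaking, infinite horizon optimization.

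## 1. Introduction

Our subject is the separable lower staircase program

$$
\text{(P)}\qquad
\begin{aligned}
&\text{minimize} && C(y)=\sum_{j=1}^{\infty}c_j(y_j)\\
&\text{subject to} && a_{i,i-1}(y_{i-1})+a_{ii}(y_i)\ge b_i,\quad i=1,2,\dots,\\
& && y_j\in Y_j,\quad j=1,2,\dots,
\end{aligned}
$$

where $b_i\in\mathbb R^{m_i}$ and $a_{10}=0$. The first $N$ decisions affect the later constraints only through the *state* $a_{N+1,N}(y_N)$. A solution of the first $N$ constraints is *efficient* if no other reaches the same state more cheaply.

Ryan, Bean and Smith [4] used the convergence of efficient sets to break ties in discrete infinite horizon problems. Schochetman and Smith [6, Theorem 5.4] extended this to arbitrary compact decision sets, and it is their theorem that we prove. Their argument has three stages. An inductive diagonal construction shows that the solutions ending in prescribed states approximate the entire feasible region [6, Theorem 5.2]. Berge's Maximum Theorem [3], applied over a compactified set of horizons, then handles the minimizers [6, Theorem 4.1 and Lemma 5.3]. Finally, the theory of Kuratowski limits and a selection theorem from [5] give convergence of the sets and of their nearest points [6, Theorem 4.2].

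We use none of these stages. Rather than approximate every feasible point, we compare each efficient solution with one competitor, which begins like a fixed optimal solution. This bounds the cost of all efficient solutions at once. Both conclusions then follow from the finite intersection property of compact sets.

The ingredients have precedents. Lemma 4.1 is Bellman's principle of optimality [2], as in [6, Lemma 5.1]. Joining two solutions at a common state is used throughout [6], and comparing an efficient solution with a competitor supplied by reachability is a familiar device in this literature (see [4], and [7] for average cost). For discrete problems, the idea of requiring reachability only from optimal states appears in the weak reachability of Bean and Smith [1] (see also [4]). Our contribution is the reduction of the general theorem to the two inclusions (2) below.

As in [6], we take (P) to be feasible and impose three conditions.

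**Assumptions.**

(A) Each $Y_j$ is a non-empty, compact subset of $\mathbb R^{n_j}$.

(B) Each constraint function $a_{ij}$ is continuous on $Y_j$.

(C) Each $c_j$ is continuous on $Y_j$, and $\sum_j\|c_j\|_\infty<\infty$.

In Section 2, we fix the metric. In Section 3, we define efficient sets and reachability. Section 4 contains the proof of the theorem. Section 5, on which the proof does not depend, verifies its hypotheses for a production planning model.

## 2. Mathematical preliminaries

Let $Y=\prod_jY_j$. Choose $r_j>0$ bounding the Euclidean norm on $Y_j$, and weights $\beta_j>0$ with $\sum_j\beta_j^2r_j^2<\infty$. Put

$$
\rho(x,y)=\Big[\sum_{j=1}^\infty\beta_j^2|x_j-y_j|^2\Big]^{1/2},\qquad x,y\in Y.
$$

The $j$th term is at most $4\beta_j^2r_j^2$, so convergence in $\rho$ is the same as coordinatewise convergence. Hence $Y$ is a compact metric space. The Hausdorff distance between non-empty, closed subsets of $Y$ is

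$$
D(K,K')=\max\Big(\max_{x\in K}\rho(x,K'),\ \max_{y\in K'}\rho(y,K)\Big).
$$

By Assumption C, the tails

$$
\tau_k=\sum_{j>k}\|c_j\|_\infty
$$

decrease to zero. Thus $C$ is a uniform limit of continuous functions, and so is continuous on $Y$. The feasible region $X$ of (P) is non-empty and, by Assumption B, closed. Therefore the minimum $C^*$ of (P) is attained on a non-empty, compact set $X^*$.

## 3. Efficient sets and reachability

Let $X(N)$ be the set of $y\in Y$ satisfying the first $N$ constraints. These sets are closed and decrease to $X(\infty)=X$. For finite $N$, write

$$
C(y;N)=\sum_{j=1}^Nc_j(y_j),\qquad \sigma_N(y)=a_{N+1,N}(y_N),
$$

and

$$
X(N,t)=\{y\in X(N):\sigma_N(y)=t\}.
$$

Membership in $X(N,t)$ depends only on $y_1,\dots,y_N$.

Let $S^*(N)=\sigma_N(X^*)$ and $S_0(N)=\sigma_N(X(N))$. Fix any state sets $S(N)$ with

$$
S^*(N)\subseteq S(N)\subseteq S_0(N),\qquad N=1,2,\dots. \tag{1}
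$$

The *efficient set* $\chi^*(N,S(N))$ consists of those $y$ which minimize $C(\cdot\,;N)$ over $X(N,t)$ for some $t\in S(N)$. We denote its closure by $A^*(N)$.

**Definition** (reachability [6]). The sequence $\{S(N)\}$ is *reachable from state $s$ at $k$* if, for every choice of states $t(N)\in S(N)$, $N=1,2,\dots$, there is $N_k>k$ such that

$$
X(k,s)\cap X(N,t(N))\ne\emptyset,\qquad N\ge N_k.
$$

It is *reachable from all feasible states* if it is reachable from $\sigma_k(x)$ at $k$, for every $x\in X$ and every $k$.

The latter is the hypothesis of [6]. Since $X^*$ is a non-empty subset of $X$, it implies the following condition, which is all we shall use.

(R) For some $x^*\in X^*$, the sequence $\{S(N)\}$ is reachable from $\sigma_k(x^*)$ at $k$, for every $k$.

The staircase form of the constraints enters only through the next observation. Write $u\circ_kv=(u_1,\dots,u_k,v_{k+1},v_{k+2},\dots)$.

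**Lemma 3.1.** *Let $k<N\le\infty$. If $u\in X(k)$, $v\in X(N)$ and $\sigma_k(u)=\sigma_k(v)$, then $u\circ_kv\in X(N)$.*

**Proof.** The left side of constraint $i$ has the same value at $u\circ_kv$ as at $u$ if $i\le k$, and as at $v$ if $i>k$. For $i=k+1$, this is because the states agree. □

## 4. Efficient set convergence and tie-breaking

Define the level sets

$$
L_k=\{y\in X(k):C(y)\le C^*+2\tau_k\},\qquad k=1,2,\dots.
$$

They are closed and decreasing, and their intersection is $\{y\in X:C(y)\le C^*\}=X^*$. The next two lemmas place the efficient sets between $X^*$ and $L_k$.

**Lemma 4.1.** *For every $N$, we have $X^*\subseteq\chi^*(N,S(N))$.*

**Proof.** Let $x\in X^*$ and $t=\sigma_N(x)$, so that $t\in S(N)$ by (1). If $u\in X(N,t)$, then $u\circ_Nx\in X$ by Lemma 3.1. Hence

$$
C(u;N)-C(x;N)=C(u\circ_Nx)-C(x)\ge0.\qquad\square
$$

**Lemma 4.2.** *Suppose (R) holds. For each $k$, there is $N_k$ such that $\chi^*(N,S(N))\subseteq L_k$ for all $N\ge N_k$.*

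**Proof.** Let $x^*$ be as in (R) and put $s=\sigma_k(x^*)$. For each $N$, choose $t(N)\in S(N)$, taking one for which $X(N,t(N))$ misses $X(k,s)$ whenever this is possible. Reachability gives $N_k>k$ such that it is impossible for $N\ge N_k$. For such $N$, therefore, $X(k,s)$ meets $X(N,t)$ for *every* $t\in S(N)$.

Let $N\ge N_k$ and $y\in\chi^*(N,S(N))$, and put $t=\sigma_N(y)$. Take $v\in X(k,s)\cap X(N,t)$ and form

$$
w=(x_1^*,\dots,x_k^*,\ v_{k+1},\dots,v_N,\ y_{N+1},y_{N+2},\dots).
$$

By Lemma 3.1, $w\in X(N)$, and $\sigma_N(w)=\sigma_N(v)=t$. Since $y$ is efficient, $C(y;N)\le C(w;N)$. Now $w$ agrees with $y$ after stage $N$ and with $x^*$ through stage $k$, so

$$
C(y)\le C(w)\le C(x^*)+2\tau_k.
$$

As $y\in X(N)\subseteq X(k)$, it follows that $y\in L_k$. □

We can now prove the theorem of Schochetman and Smith.

**Theorem 4.3** (efficient set convergence). *Let (P) be feasible and satisfy Assumptions A, B and C, and let the $S(N)$ satisfy (1). Suppose $\{S(N)\}$ is reachable from all feasible states, or merely that (R) holds. Then:*

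(i) *$D(A^*(N),X^*)\to0$ as $N\to\infty$.*

(ii) *Suppose $p\in Y$ has exactly one nearest point $x_p$ in $X^*$. If $z^N$ is any point of $A^*(N)$ nearest to $p$, then $z^N\to x_p$ as $N\to\infty$.*

**Proof.** Since $L_k$ is closed, Lemmas 4.1 and 4.2 give

$$
X^*\subseteq A^*(N)\subseteq L_k,\qquad N\ge N_k. \tag{2}
$$

If $F\subseteq Y$ is closed and misses $X^*$, then the compact sets $F\cap L_k$ decrease to the empty set, so one of them is empty. Hence, by (2), *every closed set which misses $X^*$ also misses $A^*(N)$ for all large $N$.* Fix $\epsilon>0$.

For (i), apply this to

$$
F=\{y\in Y:\rho(y,X^*)\ge\epsilon\}.
$$

Since $X^*\subseteq A^*(N)$, we obtain $D(A^*(N),X^*)<\epsilon$ for large $N$.

For (ii), apply it to

$$
F=\{y\in Y:\rho(y,p)\le\rho(x_p,p),\ \ \rho(y,x_p)\ge\epsilon\},
$$

which misses $X^*$ by the uniqueness of $x_p$. Since $x_p\in A^*(N)$, the point $z^N$ satisfies the first inequality. For large $N$ it must therefore violate the second, i.e., $\rho(z^N,x_p)<\epsilon$. □

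Each $A^*(N)$ is a non-empty, closed subset of $X(N)$, and by (i) all accumulation points of these sets are optimal. Thus $A^*$ is a convergent finite dimensional algorithm in the terminology of [6], and Theorem 4.3 contains all of [6, Theorem 5.4].

Call (P) *convex* if the $Y_j$ and $c_j$ are convex and the components of the $a_{ij}$ are concave. We then recover [6, Corollary 5.5].

**Corollary 4.4.** *If (P) in Theorem 4.3 is convex, then the conclusion of (ii) holds for every $p\in Y$.*

**Proof.** The set $X^*$ is compact and convex. If $x,x'\in X^*$ both lie at the least distance $d$ from $p$, then their midpoint $m$ lies in $X^*$. The parallelogram law gives

$$
d^2\le\rho(m,p)^2=d^2-\tfrac14\rho(x,x')^2,
$$

so $x=x'$. □

**Remark.** Condition (R) is strictly weaker than reachability from all feasible states. Take $Y_j=\{0,1\}$ and $c_j(y_j)=-2^{-j}y_j$, with a trivial first constraint and $y_{i-1}-y_i\ge0$ for $i\ge2$. Let $S(N)=\{0,1\}$. The optimal solution is $x^*=(1,1,\dots)$. Both states can be reached from state 1, so (R) holds, but state 1 cannot be reached from state 0. Moreover, $X(N,1)$ converges to $\{x^*\}$ rather than to $X$. Hence the approximation of the entire feasible region, on which the proof in [6] rests, can fail when the present proof applies.

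## 5. An application to production planning

The model of [6, Section 6] asks for production levels $q_j$ and inventories $I_j$ which solve

$$
\text{(Q)}\qquad
\begin{aligned}
&\text{minimize} && \sum_{j=1}^\infty\alpha^{j-1}\big(g_j(q_j)+h_j(I_j)\big)\\
&\text{subject to} && I_{j-1}+q_j-I_j=d_j,\quad j=1,2,\dots,\\
& && 0\le q_j\le\bar q,\quad -B\le I_j\le\bar I,\quad j=1,2,\dots.
\end{aligned}
$$

Here $I_0=0$, $\bar I>0$, $B\ge0$, $0<\alpha<1$ and $0\le d_j\le\bar q$. We assume that the $g_j$ and $h_j$ are continuous and convex, with $\sum_j\alpha^{j-1}(\|g_j\|_\infty+\|h_j\|_\infty)<\infty$.

Put $y_j=(I_j,q_j)$ and write each equation as two inequalities. Then (Q) is a convex instance of (P) satisfying Assumptions A, B and C, whose state at $N$ may be identified with $I_N$. The schedule $q_j=d_j$ is feasible.

**Theorem 5.1.** *Suppose in addition that $\sum_jd_j=\sum_j(\bar q-d_j)=\infty$. Then, for any state sets satisfying (1) and any $p\in Y$, both conclusions of Theorem 4.3 hold for (Q).*

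**Proof.** By Corollary 4.4, only reachability needs checking. Given $k$, choose $N_k>k$ so that both series, summed over $k<j\le N_k$, exceed $\bar I+B$. Let $N\ge N_k$, let $J$ be a feasible inventory at $k$, and let $K\in[-B,\bar I]$. Follow a feasible schedule to $J$, and for $k<j\le N$ set

$$
q_j=\begin{cases}d_j+\lambda(\bar q-d_j),&K\ge J,\\ d_j-\lambda d_j,&K<J.\end{cases}
$$

By the choice of $N_k$, some $\lambda\in[0,1]$ gives $I_N=K$. Production stays in $[0,\bar q]$. The inventory moves monotonically from $J$ to $K$, and so stays in $[-B,\bar I]$. □

## References

[1] J.C. Bean and R.L. Smith, "Conditions for the discovery of solution horizons," *Mathematical Programming* 59 (1993) 215–229.

[2] R. Bellman, *Dynamic Programming* (Princeton University Press, Princeton, NJ, 1957).

[3] C. Berge, *Topological Spaces* (Oliver and Boyd, London, 1963).

[4] S.M. Ryan, J.C. Bean and R.L. Smith, "A tie-breaking rule for discrete infinite horizon optimization," *Operations Research* 40 (1992) S117–S126.

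[5] I.E. Schochetman and R.L. Smith, "Convergence of selections with applications in optimization," *Journal of Mathematical Analysis and Applications* 155 (1991) 278–292.

[6] I.E. Schochetman and R.L. Smith, "Finite dimensional approximation in infinite dimensional mathematical programming," *Mathematical Programming* 54 (1992) 307–333.

[7] I.E. Schochetman and R.L. Smith, "Existence and discovery of average optimal solutions in deterministic infinite horizon optimization," *Mathematics of Operations Research* 23 (1998) 416–432.
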